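\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\Hel}{\mathsf{H}^2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cM}{\mathcal{M}}

\title{Minimax Rates for Model-Free Inference in Noisy Linear Quadratic Reinforcement Learning with Fewer than Four Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the optimal policy of a finite-horizon noisy linear quadratic system can be inferred by a learner who tries bounded linear feedback gains and sees only the total costs of $n$ independent episodes. Pan et al.\ state a root-$n$ central limit theorem for learning from costs and ask only for two moments of the noise. We show that, in this observation model, no procedure can guarantee that rate with fewer than four. Suppose that the parameters are bounded, the states are uniformly excited, and the initial state and the noise have bounded moments of order $q\in[2,4]$. Then the minimax rate is $n^{-(q-1)/(q+2)}$ in general, and $n^{-q/(q+4)}$ when the initial state has mean zero. At $q=2$ these rates are $n^{-1/4}$ and $n^{-1/3}$. The lower bounds cover all adaptive procedures of this kind, every fixed horizon and every state dimension $d\ge5$. The second holds even for symmetric, uniformly nondegenerate noise. A zeroth-order policy gradient method with clipped costs, tuned to the class, attains both rates in every dimension with no logarithmic loss. We also find the optimal diameter of confidence sets, including its dependence on the confidence level, and the optimal excess cost. At $q=2$ the policy is thus learnable at a polynomial rate, although its expected cost has no uniformly consistent estimator.
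\end{abstract}

\section{Introduction}

A learned control policy is of limited use without a statement of its accuracy. For Linear Quadratic Reinforcement Learning (LQ RL) over a finite horizon, Pan, Lu, Wang, Li, Jiang and Kong \cite{pan} propose confidence intervals built from averaged policy gradient (PG) iterates and an online bootstrap. Their model-free theory has two attractive features. The learner observes only realized costs, and the noise needs only a finite second moment. The conclusion is asymptotic normality at the scale $n^{-1/2}$.

These two features pull against each other. A realized cost is quadratic in the noise, so its variance involves fourth moments. This alone does not show that root-$n$ inference is impossible. A learner could use robust statistics, or the whole distribution of the cost in place of its mean, and the distribution of an LQ cost has a great deal of structure. We therefore ask what the best procedure can achieve with $q<4$ moments.

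There are two natural guesses. One is $n^{-1/2}$, the usual rate for a finite-dimensional parameter under noise of finite variance. The other is $n^{-(q-2)/q}$, the rate for the mean of a variable with $q/2$ moments \cite{devroye}, which gives no convergence at $q=2$. For $q<4$ the answer lies strictly between them, and it depends on whether the initial state is centred.

\subsection{Main Contribution}

We fix the horizon and the dimensions. The learner uses bounded gains, and each cost comes from a fresh episode. The systems have bounded parameters, bounded $q$th moments and uniformly excited states (Assumptions \ref{a:par}--\ref{a:exc}). Table \ref{tab} lists the rates.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $2\le q\le4$ & $q=2$ & $q=3$ & $q=4$\\
\midrule
Optimal policy, $\E x_0=0$ & $n^{-q/(q+4)}$ & $n^{-1/3}$ & $n^{-3/7}$ & $n^{-1/2}$\\
Optimal policy, general $x_0$ & $n^{-(q-1)/(q+2)}$ & $n^{-1/4}$ & $n^{-2/5}$ & $n^{-1/2}$\\
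\midrule
Mean of a variable with $q/2$ moments & $n^{-(q-2)/q}$ & $1$ & $n^{-1/3}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{\textit{The first two rows are the minimax rates proved here for $d\ge5$. The last row is the classical benchmark.}}
\label{tab}
\end{table}

\begin{enumerate}
\item We prove lower bounds for all adaptive procedures with bounded gains (Theorem \ref{t:low}). The two systems that cannot be told apart have the same dynamics and the same noise law, and they differ in one sign in the terminal cost. In the centred case the noise is symmetric, so the difficulty cannot come from a mean hidden in rare outliers. We construct a noise law with logarithmically many layers, which moves the evidence about the sign from typical episodes to very costly ones. We also show that, for $q<4$, every procedure whose gains stay bounded fails to be root-$n$ consistent on some fixed scalar system (Theorem \ref{t:fixed}).

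\item We show that zeroth-order PG with clipped costs attains both rates (Theorem \ref{t:up}). Clipping can change the expected cost substantially. The proof shows that the main part of this change is symmetric about the best gain at each stage, so it does not move the minimizer. This gives confidence sets of optimal diameter and the optimal excess cost (Corollary \ref{c:opt}).
\end{enumerate}

Section \ref{s:form} describes the model. Sections \ref{s:pg} and \ref{s:inf} give the algorithm and the confidence set. Section \ref{s:th} states the results, Section \ref{s:hard} presents the hard systems, and Section \ref{s:con} concludes. The proofs are in the appendix.

\subsection{Related Work}

Model-free PG for LQ control was analysed by Fazel et al.\ \cite{fazel}, by Malik et al.\ \cite{malik} for bounded noise, and by Hambly, Xu and Yang \cite{hambly} for a finite horizon and sub-Gaussian noise. Lower bounds for learning LQ controllers, such as \cite{tu,lee}, concern Gaussian noise. Heavy tails have been studied in system identification \cite{kanakeri,yang}, where the learner observes the trajectory and not only its cost.

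For inference, \cite{pan} also states a bootstrap error of order $n^{-1/4}$ for its model-based recursion. Faster bootstrap approximations are now known for stochastic gradient descent \cite{sheshukova} and linear stochastic approximation \cite{butyrin}, as are lower bounds for the Gaussian approximation \cite{belomestny,butyrin}. Those results describe the distribution of one root-$n$ consistent estimator. Ours concern the size of the error of every estimator, so our $n^{-1/4}$ is unrelated to the one in \cite{pan}.

The closest general theory is zeroth-order optimization with heavy-tailed noise, under two-point feedback \cite{kornilov23,bakkali} or one-point feedback \cite{onepoint}. Guarantees based on a moment bound alone degenerate as the order of the moment tends to one, which for LQ costs is the case $q=2$. Medians avoid this when the oracle noise is symmetric \cite{kornilov24}. Our centred lower bound shows that symmetry of the process noise does not restore the root-$n$ rate. We know of no earlier minimax rate for LQ learning from costs with fewer than four moments.

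Several of our tools are standard. The algorithm combines the spherical one-point gradient estimator \cite{flaxman}, truncation of heavy-tailed payoffs \cite{bubeck}, and backward stagewise policy search \cite{bagnell,zhang}. The confidence set uses the median device of \cite{nemirovski}. The lower bounds use Le Cam's two-point method \cite{tsybakov}, and Theorem \ref{t:fixed} uses random signs as in the individual lower bounds of \cite[Chapter 3]{gyorfi}. The hard systems, the layered noise law and the analysis of the clipping bias are new to our knowledge.

\section{Problem formulation}\label{s:form}

We use the model of \cite{hambly,pan}. A policy is a sequence $\bK=(K_0,\dots,K_{T-1})$ of $p\times d$ matrices. It generates
\[
x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad u_t=-K_tx_t,\qquad t=0,\dots,T-1,
\]
where the $\omega_t$ are i.i.d., have mean zero and are independent of $x_0$. The realized and expected costs are
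\[
c(\bK)=\sum_{t=0}^{T-1}\left(x_t^\top Q_tx_t+u_t^\top R_tu_t\right)+x_T^\top Q_Tx_T,
\qquad C(\bK)=\E\,c(\bK).
\]
A \emph{system} consists of these matrices and the laws of $x_0$ and $\omega_0$. Its optimal policy is $\bK^\star$.

In episode $i$, a \emph{procedure} chooses a policy $\bK^{(i)}$ using the earlier observations and its own randomness. It then observes $c(\bK^{(i)})$ for a fresh draw of $(x_0,\omega_0,\dots,\omega_{T-1})$. After $n$ episodes it returns an estimate $\widehat\bK$ or a confidence set. The procedure is \emph{$\rho$-bounded} if $\|\bK^{(i)}\|\le\rho$ for all $i$. Simulators that can replay the same noise under several policies are outside this model.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\bK\|=\max_t\|K_t\|$. A \emph{random sign} is uniform on $\{-1,1\}$. The symbols $\cc$ and $\CC$ denote positive constants that may change from line to line. They depend at most on $d,p,T,q,\rho$ and the constant $\Lambda$ of Section \ref{s:th}.

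For a policy $\bK$, set $P_T=Q_T$ and $P_t=Q_t+K_t^\top R_tK_t+(A-BK_t)^\top P_{t+1}(A-BK_t)$. Define
\begin{equation}\label{e:best}
M_t=R_t+B^\top P_{t+1}B,\qquad K_t^\circ=M_t^{-1}B^\top P_{t+1}A .
\end{equation}
The matrix $K_t^\circ$ is the best gain at time $t$ given the later gains. It equals $K_t^\star$ when the later gains are optimal, and we then write $M_t^\star$ for $M_t$. Completing the square at each stage gives the standard identity
\begin{equation}\label{e:excess}
C(\bK)-C(\bK^\star)=\sum_{t=0}^{T-1}\E\left\|(M_t^\star)^{1/2}(K_t-K_t^\star)x_t\right\|^2,
\end{equation}
in which the states are generated by $\bK$.

The squared Hellinger distance is $\Hel(P,P')=1-\int\sqrt{dP\,dP'}$. Applied to random variables, it refers to their laws. It is jointly convex and does not increase under measurable maps.

\begin{lemma}[Information bounds]\label{l:info}
\begin{enumerate}
\item[(a)] Let $\mathsf p_\theta$, $|\theta|\le\delta$, be densities on $\R$, smooth jointly in $\theta$ and the argument. If $\int_{\mathsf p_\theta>0}(\partial_\theta\mathsf p_\theta)^2/\mathsf p_\theta\le I$ for all $\theta$, then $\Hel(\mathsf p_\delta,\mathsf p_{-\delta})\le\delta^2I/2$.
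\item[(b)] Suppose that, for every $\|\bK\|\le\rho$, the laws of $c(\bK)$ in two systems have $\Hel\le h\le1/2$. Let $\PP_\pm$ be the two laws of the full record of a $\rho$-bounded procedure with $n$ episodes. Then every event $\mathcal A$ satisfies
\[
\PP_+(\mathcal A)+\PP_-(\mathcal A^c)\ge\max\left\{\tfrac12e^{-4nh},\,1-2\sqrt{nh}\right\}.
\]
\end{enumerate}
\end{lemma}

\section{Clipped policy gradient descent for model-free LQ RL}\label{s:pg}

For $L\ge1$ and $v\ge0$, define
\[
\chi(v)=\min\{1,(v/L^2-1)_+\},\qquad \Gamma(v)=\int_0^v(1-\chi(w))\,dw .
\]
The clipping function $\Gamma$ is nondecreasing, equals $v$ on $[0,L^2]$, and satisfies $0\le\Gamma(v)\le\min\{v,2L^2\}$. The function $\chi$ is $L^{-2}$-Lipschitz.

Let $\Lambda$ be the bound on the system in Section \ref{s:th}. By \eqref{e:best}, we can choose radii $\rho_{T-1},\dots,\rho_0$, in this order, so that $\|K_t^\circ\|\le\rho_t$ whenever $\|K_j\|\le\rho_j$ for all $j>t$. They depend only on $d,p,T,\Lambda$. By backward induction, $\|K_t^\star\|\le\rho_t$. Put $\bar\rho=1+\max_t\rho_t$. Algorithm \ref{alg} is $\bar\rho$-bounded and uses at most $n$ episodes.

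\begin{algorithm}[ht]
\caption{Clipped zeroth-order policy gradient descent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of episodes $n$, clipping scale $L$, bound $\Lambda$. Set $N=\lfloor n/T\rfloor$.
\FOR{$t=T-1,\dots,0$}
\STATE Set $K_t^1=0$.
\FOR{$\ell=1,\dots,N$}
\STATE Draw $U$ uniformly from the unit sphere of $\R^{p\times d}$.
\STATE Run one episode with policy $(0,\dots,0,K_t^\ell+U,\widehat K_{t+1},\dots,\widehat K_{T-1})$ and observe its cost $c$.
\STATE Set $G=dp\,\Gamma(c)\,U$ and $\eta_\ell=2\Lambda^4/(\ell+1)$.
\STATE Let $K_t^{\ell+1}$ be the projection of $K_t^\ell-\eta_\ell G$ onto $\{\|K\|\le\rho_t\}$.
\ENDFOR
\STATE Set $\widehat K_t=K_t^{N+1}$.
\ENDFOR
\STATE \textbf{Output:} $\widehat\bK=(\widehat K_0,\dots,\widehat K_{T-1})$.
\end{algorithmic}
\end{algorithm}

\section{Statistical inference for the optimal policy}\label{s:inf}

Fix $\alpha\in(0,1/8]$ and put $\mathcal B=\lceil8\log(1/\alpha)\rceil$. Run Algorithm \ref{alg} independently $\mathcal B$ times, with $\lfloor n/\mathcal B\rfloor$ episodes each, and call the outputs $\widehat\bK_{(1)},\dots,\widehat\bK_{(\mathcal B)}$. Let $r^2$ be four times the mean squared error bound of Theorem \ref{t:up} for one run. The confidence set is
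\begin{equation}\label{e:set}
\mathcal S=\left\{\bK:\ \|\bK-\widehat\bK_{(b)}\|\le r\ \text{ for more than half of the indices } b\right\}.
\end{equation}
Any two of its points are within $r$ of a common $\widehat\bK_{(b)}$, so its diameter is at most $2r$. If $n<\mathcal B$, we take $\mathcal S=\{\|\bK\|\le\bar\rho\}$.

\section{Theoretical properties}\label{s:th}

Fix $q\in[2,4]$ and $\Lambda\ge1$.

\begin{assumption}[Parameters]\label{a:par}
The pair $(A,B)$ is stabilizable, $\|A\|,\|B\|\le\Lambda$, and the symmetric matrices $Q_t$ and $R_t$ have all eigenvalues in $[\Lambda^{-1},\Lambda]$.
\end{assumption}

\begin{assumption}[Moments]\label{a:mom}
The matrices $\E[x_0x_0^\top]$ and $\E[\omega_0\omega_0^\top]$ are positive definite, $\E\|x_0\|^q\le\Lambda$ and $\E\|\omega_0\|^q\le\Lambda$.
\end{assumption}

\begin{assumption}[Excitation]\label{a:exc}
Under the zero policy, $\PP(|v^\top x_t|\ge\Lambda^{-1})\ge\Lambda^{-1}$ for all $t<T$ and all unit vectors $v$.
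\end{assumption}

For $q=2$ these are quantitative forms of the assumptions on the system in \cite{pan}, and each system allowed there satisfies them for some $\Lambda$. Indeed, for an event $\mathcal A$ and a unit vector $v$,
\begin{equation}\label{e:sb}
\|x\|\le b\text{ on }\mathcal A\quad\text{and}\quad\E[xx^\top\one_{\mathcal A}]\succeq aI
\qquad\Longrightarrow\qquad \PP\left(|v^\top x|^2\ge a/2\right)\ge\frac{a}{2b^2}.
\end{equation}
Since $\E[x_tx_t^\top]\succ0$, this applies to $x_t$ with $\mathcal A=\{\|x_t\|\le b\}$ and $b$ large.

Let $\cM_q$ be the class of systems satisfying Assumptions \ref{a:par}--\ref{a:exc}, and let $\cM_q^0$ be the subclass with $\E x_0=0$. Below, $(\cM,\gamma,\beta)$ is either of the triples
\begin{equation}\label{e:cases}
\text{general case: }\left(\cM_q,\ q-1,\ \frac{q-1}{q+2}\right),
\qquad
\text{centred case: }\left(\cM_q^0,\ q,\ \frac{q}{q+4}\right).
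\end{equation}
In both cases $\gamma/\beta=4-q+2\gamma$. We write $\Lambda_0$ for a sufficiently large constant depending only on $d$.

\subsection{Minimax rates}

\begin{theorem}[Lower bound]\label{t:low}
Let $d\ge5$, $p,T\ge1$, $\rho>0$ and $\Lambda\ge\Lambda_0$. For every $\alpha\in(0,1/8]$ and $n\ge\log(1/\alpha)$, there are two systems in $\cM$ such that every $\rho$-bounded procedure satisfies
\[
\PP\left(\|\widehat\bK-\bK^\star\|\ge\cc\left(\frac{\log(1/\alpha)}{n}\right)^{\beta}\right)>\alpha
\]
on at least one of them. The two systems differ only in the sign of one symmetric pair of entries of $Q_T$. In the centred case, $x_0$ and $\omega_0$ are symmetric about zero and have covariance at least $\Lambda_0^{-1}I$.
\end{theorem}

\begin{theorem}[Upper bound]\label{t:up}
Let $d,p,T\ge1$. For every $n\ge1$ and every system in $\cM$, Algorithm \ref{alg} with $L=n^{\beta/\gamma}$ satisfies
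\[
\E\|\widehat\bK-\bK^\star\|^2\le\CC n^{-2\beta}.
\]
\end{theorem}

\begin{corollary}[Confidence sets and objective loss]\label{c:opt}
Let $d\ge5$, $\Lambda\ge\Lambda_0$ and $\rho\ge\bar\rho$, and consider $\rho$-bounded procedures.
\begin{enumerate}
\item[(a)] Let $\alpha\in(0,1/8]$ and $n\ge\log(1/\alpha)$. The set \eqref{e:set} has coverage at least $1-\alpha$ on $\cM$ and diameter at most $\CC(\log(1/\alpha)/n)^\beta$. No set with this coverage has diameter always at most $\cc(\log(1/\alpha)/n)^\beta$.
\item[(b)] With the infimum over procedures whose output also satisfies $\|\widehat\bK\|\le\rho$, for $n\ge3$,
\[
\cc n^{-2\beta}\le\inf_{\widehat\bK}\ \sup_{\cM}\ \E\left[C(\widehat\bK)-C(\bK^\star)\right]\le\CC n^{-2\beta}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Origin of the exponents]
The clipped cost has variance $O(L^{4-q})$, and its mean may differ from $C(\bK)$ by order $L^{2-q}$. Balancing these two quantities gives the last row of Table \ref{tab}. The minimizer at time $t$, however, is displaced only through the interaction between the randomness before and after time $t$. The effect of that interaction is $O(L^{1-q})$ in general and $O(L^{-q})$ when both parts are centred. The mean squared error is therefore $O(L^{-2\gamma}+L^{4-q}/n)$.
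\end{remark}

\begin{remark}[The optimal cost is harder than the optimal policy]
Take $A=0$, $B=0$, identity cost matrices, and independent random signs for all coordinates of $x_0$ and $\omega_t$. Form a second system by multiplying $x_0$ by $(2n)^{1/q}$ with probability $1/(2n)$. Both lie in $\cM_q^0$ for $\Lambda\ge\Lambda_0$. The records of $n$ episodes can be coupled to agree with probability at least $1/2$, while the optimal costs differ by $d((2n)^{2/q}-1)/(2n)$. By this standard contamination argument, $C(\bK^\star)$ cannot be estimated uniformly at a rate faster than $n^{-(q-2)/q}$. At $q=2$ it has no uniformly consistent estimator.
\end{remark}

\subsection{Failure of the root-$n$ rate on a fixed system}

The systems in Theorem \ref{t:low} depend on $n$, whereas a central limit theorem concerns one system. The next result covers that setting too.

\begin{theorem}[Fixed system]\label{t:fixed}
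Let $d=p=T=1$, $\Lambda\ge\Lambda_0$ and $0<\varepsilon_n\to0$. Consider a procedure that runs indefinitely and reports $\widehat K_n$ after $n$ episodes. Suppose that $\sup_i|K^{(i)}|<\infty$ almost surely on each system in $\cM_q$. Then there is a system in $\cM_q$ on which
\[
\limsup_{n\to\infty}\ \PP\left(|\widehat K_n-K^\star|\ge\varepsilon_n\,n^{-(q-1)/(q+2)}\right)\ge\frac12 .
\]
In particular, for $q<4$, there is a system in $\cM_q$ on which $\sqrt n(\widehat K_n-K^\star)$ is not tight.
\end{theorem}

Thus, with independent episodes, the model-free central limit theorem of \cite{pan} needs a hypothesis beyond finite variance. No change of step size, averaging scheme or gradient estimator that keeps the gains bounded can remove this need.

\section{Least favourable systems}\label{s:hard}

Both lower bounds come from one geometric problem. Let $\be=(1,0,0)^\top$. For a random vector $Y\in\R^3$, put
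\[
\mathfrak h(k)=\Hel\left(\|Y-k\be\|^2,\ \|Y+k\be\|^2\right).
\]
We want $\delta=\E Y_1$ to be as large as possible while $\mathfrak h(k)$ stays small. Call $Y$ \emph{regular} if the following hold with absolute constants: $\E\|Y\|^q\le\CC$, and there is a \emph{core event} of probability at least $1/2$, conditionally on which $\|Y\|\le\CC$ and $\operatorname{Cov}(Y)\succeq\cc I$. Let $L=2^J$ for an integer $J\ge1$.

\begin{lemma}[A hidden mean]\label{l:Y1}
There is a regular $Y$ with $\delta=2L^{1-q}$ and $\mathfrak h(k)\le\CC L^{-q-2}k^2$ for all $k\in\R$.
\end{lemma}

\begin{lemma}[A hidden centre of symmetry]\label{l:Y2}
There is a regular $Y$, symmetric about its mean, with $\|Y\|\le\CC L$, with $\delta=\cc_0L^{-q}$ for an absolute constant $\cc_0>0$, and with
\[
\mathfrak h(k)\le\CC L^{-q-4}\left(1+k^2+k^6L^{-4}\right)\qquad\text{for all }k\in\R .
\]
\end{lemma}

Lemma \ref{l:Y2} is the main construction. Moving the centre of $Y$ changes the law of $\|Y-k\be\|^2$ at values of order one, where the change is easy to see. Layer $j$ of the noise law correlates two coordinates among vectors of length about $2^j$. This nearly cancels the change at values near $4^j$ and recreates it near $4^{j+1}$. After $J$ layers the change sits at values of order $L^2$, where it is hard to see. We need the bound for large $k$ because feedback turns heavy-tailed states into occasional large controls.

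Given $Y$ from either lemma, let $\mu=\E Y$. Write the state as $x=(s,z,y,x')\in\R\times\R\times\R^3\times\R^{d-5}$, and let $u_{t,1}$ be the first coordinate of $u_t$. The dynamics are
\begin{equation}\label{e:hard}
s_{t+1}=\lambda s_t+\omega_t^s,\qquad z_{t+1}=u_{t,1}+\omega_t^z,\qquad y_{t+1}=s_t\mu+\omega_t^y,\qquad x'_{t+1}=\omega_t'.
\end{equation}
The four blocks of noise are independent, and $\omega_t^y$ has the law of $Y-\mu$. The coordinates of $\omega_t^z,\omega'_t,z_0,y_0,x_0'$ are independent random signs. The coordinate $s$ depends on the case.
\begin{itemize}
\item \emph{Centred case.} Use Lemma \ref{l:Y2}. Take $\lambda=0$, and let $s_0$ and $\omega_t^s$ be further independent random signs.
\item \emph{General case.} Use Lemma \ref{l:Y1}. Take $\lambda=2^{-1/T}$ and $s_0=\lambda^{1-T}$. With $\pi_s=L^{-q-2}/T$, let $\omega_t^s$ equal $\pm\pi_s^{-1/q}$ with probability $\pi_s/2$ each, and zero otherwise.
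\end{itemize}
For $\sigma=\pm1$, system $\sigma$ has $Q_t=I$ and $R_t=I$ for $t<T$, and
\begin{equation}\label{e:term}
x^\top Q_Tx=s^2+z^2+\|y-\sigma z\be\|^2+\|x'\|^2 .
\end{equation}

\begin{lemma}[The hard pair]\label{l:pair}
If $\Lambda\ge\Lambda_0$, both systems belong to $\cM$. Their optimal gains at time $T-1$ are at distance $2\delta/3$. For every $\|\bK\|\le\rho$, we have $\E[x_{T-1}x_{T-1}^\top]\succeq\cc I$, and the two laws of $c(\bK)$ satisfy $\Hel\le\CC L^{-\gamma/\beta}$.
\end{lemma}

\begin{remark}\label{r:intercept}
In the general case $s$ acts as an intercept. Its noise has variance one when $q=2$, but the variance tends to zero as $L\to\infty$ when $q>2$. This is allowed because Assumption \ref{a:exc} is imposed on the states and not on the noise. The centred pair has no such coordinate.
\end{remark}

\section{Conclusion}\label{s:con}

With bounded gains and independent cost observations, four moments are necessary and sufficient for uniform root-$n$ inference over the classes studied here. Below four moments, the LQ structure still gives faster rates than a moment bound on the cost alone, and clipped PG attains the best of them.

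Some questions remain. Our constants are not optimized in $d$, $p$ or $T$, and the algorithm and the confidence radius use $q$, $\Lambda$ and the choice of case in \eqref{e:cases}. We do not know whether the centred rate is sharp for $d\le4$. If the noise itself is required to be uniformly excited and the initial mean is arbitrary, our results for general $T$ only place the minimax rate between the two rates found here.

\appendix

\section{Proof of Lemma \ref{l:info}}

(a) For $|\theta|<\delta$, the derivative $\partial_\theta\mathsf p_\theta$ vanishes wherever $\mathsf p_\theta$ does. For $\tau>0$, Cauchy--Schwarz gives, pointwise,
\[
\left(\sqrt{\mathsf p_\delta+\tau}-\sqrt{\mathsf p_{-\delta}+\tau}\right)^2
\le2\delta\int_{-\delta}^{\delta}\frac{(\partial_\theta\mathsf p_\theta)^2}{4\mathsf p_\theta}\one\{\mathsf p_\theta>0\}\,d\theta .
\]
Let $\tau\to0$ and integrate over $\R$ to obtain $2\Hel\le\delta^2I$.

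(b) Condition on the internal randomness of the procedure. Then $\bK^{(i)}$ is the same function of the earlier costs in both systems. Integrating out the costs from last to first gives
\[
a:=\int\sqrt{d\PP_+d\PP_-}\ge(1-h)^n\ge e^{-2nh}.
\]
By Cauchy--Schwarz, the total variation distance is at most $\sqrt{1-a^2}$. This is at most $1-a^2/2$ and at most $\sqrt{4nh}$. \qed

\section{Proof of Theorem \ref{t:up}}

Fix $t$ and condition on the later gains, which satisfy $\|\widehat K_j\|\le\rho_j$. The earlier gains are zero. Write $c(K)$ for the cost when the gain at time $t$ is $K$, where $\|K\|\le\bar\rho$. Split the randomness of an episode into the independent vectors
\[
X=(x_0,\omega_0,\dots,\omega_{t-1}),\qquad Z=(\omega_t,\dots,\omega_{T-1}).
\]
Then $\E Z=0$, and in the centred case $\E X=0$ as well. The cost is a nonnegative quadratic form in $(X,Z)$ with bounded coefficients, so
\[
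c(K)=c_1(K)+c_2+c_{12}(K),\qquad 0\le c_1\le\CC\|X\|^2,\quad 0\le c_2\le\CC\|Z\|^2,\quad |c_{12}|\le\CC\|X\|\|Z\|.
\]
Here $c_1$ is the cost when $Z=0$, $c_2$ is the cost when $X=0$, and $c_{12}$ is bilinear in $(X,Z)$. The term $c_2$ does not depend on $K$, because $x_t=0$ when $X=0$. The part of $c_1$ that depends on $K$ is
\[
x_t^\top\left[K^\top R_tK+(A-BK)^\top P_{t+1}(A-BK)\right]x_t .
\]
Completing the square, the \emph{decoupled cost} $\bar c=c_1+c_2$ satisfies
\begin{equation}\label{e:even}
\bar c(K_t^\circ+\Delta)=\bar c(K_t^\circ)+\|M_t^{1/2}\Delta x_t\|^2 .
\end{equation}

Let $\mathcal E=\{\max(\|X\|,\|Z\|)>\tau L\}$. Choose the constant $\tau>0$ so small that, outside $\mathcal E$, both $c(K)$ and $\bar c(K)$ are at most $L^2$ for all $\|K\|\le\bar\rho$. Independence and Markov's inequality give
\begin{equation}\label{e:tail}
\E\left[\|X\|^i\|Z\|^i\one_{\mathcal E}\right]\le\CC L^{i-q},\qquad i=0,1,2 .
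\end{equation}

\paragraph{Step 1: decoupling.} We claim that
\begin{equation}\label{e:bias}
|\E\,\Gamma(c(K))-\E\,\Gamma(\bar c(K))|\le\CC L^{-\gamma}\qquad\text{for all }\|K\|\le\bar\rho .
\end{equation}
Since $\Gamma'=1-\chi$ is $L^{-2}$-Lipschitz and $\Gamma$ is linear on $[0,L^2]$,
\[
\left|\Gamma(c)-\Gamma(\bar c)-(1-\chi(\bar c))c_{12}\right|\le\tfrac12L^{-2}c_{12}^2\one_{\mathcal E}.
\]
By \eqref{e:tail} with $i=2$, the right side has expectation at most $\CC L^{-q}$. Also $\E c_{12}=0$. It remains to bound $\E[\chi(\bar c)c_{12}]$.

In the general case, $\chi(\bar c)\le\one_{\mathcal E}$, and \eqref{e:tail} with $i=1$ gives the bound $\CC L^{1-q}$.

In the centred case, $\E[c_{12}\mid X]=\E[c_{12}\mid Z]=0$. Hence
\[
\E[\chi(\bar c)c_{12}]=\E\left[\left(\chi(c_1+c_2)-\chi(c_1)-\chi(c_2)\right)c_{12}\right].
\]
The factor in parentheses vanishes outside $\mathcal E$. Its absolute value is at most $2L^{-2}\min(c_1,c_2)\le\CC L^{-2}\|X\|\|Z\|$. Now \eqref{e:tail} with $i=2$ gives the bound $\CC L^{-q}$. This proves \eqref{e:bias}.

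\paragraph{Step 2: drift.} Let $\|K\|\le\rho_t$, $\Delta=K-K_t^\circ$ and $G=dp\,\Gamma(c(K+U))U$. We claim that, for $L$ larger than a constant $L_0$,
\begin{equation}\label{e:drift}
\langle\E G,\Delta\rangle\ge\Lambda^{-4}\|\Delta\|^2-\CC L^{-\gamma}\|\Delta\|,\qquad \E\|G\|^2\le\CC L^{4-q}.
\end{equation}
The second bound follows from $\Gamma(c)^2\le(2L^2)^{2-q/2}c^{q/2}$.

For the first, \eqref{e:bias} lets us replace $c$ by $\bar c$ at the price $\CC L^{-\gamma}\|\Delta\|$. Fix $(X,Z)$, let $U'$ be uniform on the unit ball of $\R^{p\times d}$, and put $F(\Delta)=\E_{U'}\Gamma(\bar c(K_t^\circ+\Delta+U'))$. The divergence theorem gives
\[
\nabla F(\Delta)=dp\,\E_U\left[\Gamma(\bar c(K+U))U\right].
\]
Anderson's theorem \cite{anderson} states the following. If $U'$ has an even density with convex superlevel sets, and $S$ is convex and symmetric about zero, then $\PP(U'+a\Delta\in S)$ is nonincreasing in $a\ge0$. By \eqref{e:even} and the monotonicity of $\Gamma$, the sublevel sets of $\Gamma(\bar c(K_t^\circ+\cdot))$ are convex and symmetric. Integrating over the levels shows that $F(a\Delta)$ is nondecreasing in $a\ge0$. Therefore $\langle\nabla F(\Delta),\Delta\rangle\ge0$ for every $(X,Z)$, including those in $\mathcal E$.

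Outside $\mathcal E$ there is no clipping, and \eqref{e:even} gives
\[
\langle\nabla F(\Delta),\Delta\rangle=2\|M_t^{1/2}\Delta x_t\|^2\ge2\Lambda^{-1}\|\Delta x_t\|^2 .
\]
By \eqref{e:tail}, we can choose $L_0$ so that $\PP(\mathcal E)\le1/(2\Lambda)$. Assumption \ref{a:exc}, applied to each row of $\Delta$, then gives $\E[\|\Delta x_t\|^2\one_{\mathcal E^c}]\ge\frac12\Lambda^{-3}\|\Delta\|^2$. This proves \eqref{e:drift}.

\paragraph{Step 3: the recursion.} If $L\le L_0$ or $n<T$, then $n$ is bounded by a constant and the theorem follows from $\|\widehat\bK-\bK^\star\|\le2\bar\rho$. Otherwise let $v_\ell=\E\|K_t^\ell-K_t^\circ\|^2$. Projection does not increase the distance to $K_t^\circ$. By \eqref{e:drift} and Young's inequality,
\[
v_{\ell+1}\le(1-\Lambda^{-4}\eta_\ell)v_\ell+\CC\eta_\ell L^{-2\gamma}+\CC\eta_\ell^2L^{4-q}.
\]
The first coefficient is $(\ell-1)/(\ell+1)$. Multiply by $\ell(\ell+1)$ and sum over $\ell\le N$ to get
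\[
\E\|\widehat K_t-K_t^\circ\|^2\le\CC\left(L^{-2\gamma}+L^{4-q}/N\right)\le\CC n^{-2\beta}.
\]
The map \eqref{e:best} from the later gains to $K_t^\circ$ has bounded derivatives on the product of the projection balls, because $M_t\succeq\Lambda^{-1}I$. Hence $\|K_t^\circ-K_t^\star\|\le\CC\sum_{j>t}\|\widehat K_j-K_j^\star\|$. Backward induction on $t$ completes the proof. \qed

\section{Proofs of Lemmas \ref{l:Y1} and \ref{l:Y2}}

All constants in this appendix are absolute. Fix an even $C^\infty$ probability density $\varphi$ that is positive exactly on $(-1,1)$. Let $\xi$ have density $\varphi$, and put $\varphi_a(w)=\varphi(w/a)/a$. A nonnegative smooth function $f$ with compact support satisfies $(f')^2\le2\|f''\|_\infty f$, so $\int_{f>0}(f')^2/f<\infty$.

\subsection{Proof of Lemma \ref{l:Y1}}

Let the coordinates of $Y$ be independent, with $Y_2$ and $Y_3$ random signs. With probability $1-L^{-q}$, let $Y_1$ be a random sign; this is the core event. Otherwise let $Y_1=L(2+\xi)$. Then $Y$ is regular and $\delta=2L^{1-q}$.

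On the core event, $(Y_1-k)^2$ and $(Y_1+k)^2$ have the same law. For the other component, Lemma \ref{l:info}(a) applied to the location family of $\varphi$ gives
\begin{equation}\label{e:shift}
\Hel\left(L(2+\xi)-k,\ L(2+\xi)+k\right)\le\CC k^2/L^2 .
\end{equation}
Convexity gives $\mathfrak h(k)\le\CC L^{-q}k^2/L^2$. \qed

\subsection{Proof of Lemma \ref{l:Y2}}

We construct symmetric laws $\nu_\theta$ on $\R^3$ for $|\theta|\le\delta$, and then bound the Fisher information about $\theta$ in the squared distance.

\paragraph{Step 1: scales and weights.} For $0\le j\le J$, put
\[
b_j=2^j,\qquad a_j=\max\left\{1,\ L(b_j/L)^{8/3}\right\}.
\]
The sequence $a_j$ is nondecreasing, with $a_0=1$ and $a_j\le b_j$. Let $\CC_0\ge1$ be a constant to be fixed in Step 2, and set
\[
\delta=\frac{L^{-q}}{8\CC_0},\qquad \pi_j=\CC_0\,\delta\,\frac{b_j}{a_j}\quad(0\le j<J),\qquad \pi_*=1-\sum_{j<J}\pi_j .
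\]
Then $\pi_j\ge\delta$. Since $q+1-8/3\ge1/3$,
\begin{equation}\label{e:mass}
\sum_{j<J}\pi_jb_j^q\le\frac18\sum_{j<J}(b_j/L)^{q+1-8/3}\le\frac18\sum_{i\ge1}2^{-i/3}\le\frac12 .
\end{equation}
In particular $\pi_*\in[1/2,1]$, whatever the value of $\CC_0$.

\paragraph{Step 2: the layers.} Let $V_*$ be $10$ plus a variable with density $\varphi$ plus an independent uniform variable on $[-1,1]$. Let $\psi$ be the density of $V_*$ plus an independent random sign. It is the convolution of $\varphi$ with the uniform density on $[8,12]$. Thus $\psi$ is smooth and supported in $[7,13]$, and $\sum_{i\in\mathbb Z}\psi(v+i\tau)=1/\tau$ whenever $4/\tau$ is a positive integer. With $\psi_j(v)=b_j^{-2}\psi(v/b_j^2)$, this gives
\begin{equation}\label{e:period}
\sum_{i\in\mathbb Z}\psi_j(v+2ib_j)=\sum_{i\in\mathbb Z}\psi_{j+1}(v+2ib_j)=\frac1{2b_j}.
\end{equation}
For $0\le j<J$, define
\begin{align*}
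e_j(w,v)&=\pi_*\varphi_{a_j}'(w)\left(\psi_j(v)-\psi_{j+1}(v)\right)+\one\{j=0\}\,2\pi_*w\varphi(w)\psi_0'(v),\\
g_j(w,v)&=-2\sum_{i\ge0}e_j\left(w,\ v-(2i+1)b_j\right).
\end{align*}
Both functions are smooth and odd in $w$. The function $e_j$ is supported in the rectangle
\[
\mathcal R_j=[-a_j,a_j]\times[7b_j^2,52b_j^2].
\]
So is $g_j$. Indeed, for $v<7b_j^2$ every term vanishes. For $v>52b_j^2$ the sum can be extended to all $i\in\mathbb Z$, and it then vanishes by \eqref{e:period} and its derivative in $v$. Telescoping gives
\begin{equation}\label{e:tele}
\tfrac12\left[g_j(w,v-b_j)-g_j(w,v+b_j)\right]=e_j(w,v).
\end{equation}
The sum defining $g_j$ has at most $\CC b_j$ nonzero terms. Hence, with constants independent of $\CC_0$,
\begin{equation}\label{e:sup}
|e_j|\le\CC a_j^{-2}b_j^{-2},\qquad|\partial_ve_j|\le\CC a_j^{-2}b_j^{-4},\qquad|g_j|\le\CC a_j^{-2}b_j^{-1}.
\end{equation}

Fix a smooth probability density $m$ that is supported in $[5,54]$ and positive on $[6,53]$. Put
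\[
f_j(w,v)=\pi_j\,\varphi_{2a_j}(w)\,b_j^{-2}m(v/b_j^2).
\]
On $[-a_j,a_j]\times[6b_j^2,53b_j^2]$ we have
\begin{equation}\label{e:floor}
f_j\ge\cc\,\frac{\pi_j}{a_jb_j^2}=\cc\,\CC_0\,\delta\,a_j^{-2}b_j^{-1},
\end{equation}
again with $\cc$ independent of $\CC_0$. By \eqref{e:sup}, we can now fix $\CC_0$ so that $\delta|g_j|\le f_j/2$ everywhere.

\paragraph{Step 3: the noise law.} For $|\theta|\le\delta$, define the law $\nu_\theta$ of $\zeta\in\R^3$ through $\zeta_1$, $\zeta_2$ and $V=\|\zeta\|^2$, as the following mixture.
\begin{itemize}
\item The \emph{core} has mass $\pi_*$. In it, $\zeta_1$ has density $\varphi$, $2\zeta_2$ is a random sign, and $V$ has the law of $V_*$, all independently.
\item \emph{Layer $j$} has mass $\pi_j$. For each $\epsilon=\pm1$, it contains a component in which $2\zeta_2=\epsilon b_j$ and $(\zeta_1,V)$ has the sub-probability density $\frac12(f_j+\theta\epsilon g_j)$.
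\end{itemize}
Finally, $\zeta_3$ is $(V-\zeta_1^2-\zeta_2^2)^{1/2}$ times an independent random sign. The root is real, since $V\ge8$ in the core and $V\ge5b_j^2\ge4a_j^2+b_j^2/4$ in layer $j$.

Because $f_j$ is even and $g_j$ is odd in $w$, the map $\zeta\mapsto-\zeta$ preserves $\nu_\theta$. For the same reason, changing the sign of $\zeta_1$ alone turns $\nu_\theta$ into $\nu_{-\theta}$.

Set $Y=(\delta,1,0)^\top+\zeta$ with $\zeta\sim\nu_\delta$. It is symmetric about $(\delta,1,0)^\top$. In layer $j$ we have $\|\zeta\|^2\le54b_j^2$. So $\|Y\|\le\CC L$, and $\E\|Y\|^q\le\CC$ by \eqref{e:mass}. In the core, $\zeta$ has a fixed bounded law with nonsingular covariance. Thus $Y$ is regular.

\paragraph{Step 4: cancellation.} Fix $k$ and put $\kappa=\theta-k$. For $\zeta\sim\nu_\theta$, let $\mathsf p_\theta$ be the density of
\[
\|(\kappa,1,0)^\top+\zeta\|^2=(V+2\zeta_2)+2\kappa\zeta_1+\kappa^2+1 .
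\]
Then $\mathsf p_\delta$ is the density of $\|Y-k\be\|^2$. By the reflection property in Step 3, $\mathsf p_{-\delta}$ is the density of $\|Y+k\be\|^2$.

Put $\bar f_j(w,v)=\frac12[f_j(w,v-b_j)+f_j(w,v+b_j)]$. By \eqref{e:tele}, the pair $(\zeta_1,V+2\zeta_2)$ has density
\[
h(w,v)=\pi_*\varphi(w)\psi_0(v)+\sum_{j<J}h_j(w,v),\qquad h_j=\bar f_j+\theta e_j\ge\tfrac12\bar f_j .
\]
For a function $F(w,v)$, define
\[
\Pi F(D)=\int F\left(w,\ D-2\kappa w-\kappa^2-1\right)dw .
\]
Then $\mathsf p_\theta=\Pi h$, which is smooth in $(\theta,D)$. For smooth $F$ with compact support, integrating a total derivative in $w$ gives
\begin{equation}\label{e:ibp}
\Pi(\partial_wF)=2\kappa\,\Pi(\partial_vF).
\end{equation}
Differentiating $\mathsf p_\theta$ through both $h$ and $\kappa$ gives
\begin{equation}\label{e:der}
\partial_\theta\mathsf p_\theta=\Pi\Big[\sum_{j<J}e_j-2(w+\kappa)\,\partial_vh\Big].
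\end{equation}
By \eqref{e:ibp}, the core contributes $\Pi[-2\pi_*w\varphi\psi_0'-\pi_*\varphi'\psi_0]$ to \eqref{e:der}. On the other hand, summation by parts and $a_0=1$ give
\[
\sum_{j<J}e_j=2\pi_*w\varphi\psi_0'+\pi_*\varphi'\psi_0+\pi_*\sum_{j=1}^{J-1}\left(\varphi_{a_j}'-\varphi_{a_{j-1}}'\right)\psi_j-\pi_*\varphi_{a_{J-1}}'\psi_J .
\]
The contribution of the core therefore cancels exactly.

Put $\Phi_0=0$ and, for $j\ge1$,
\[
\Phi_j(w)=\E(w-a_j\xi)_+-\E(w-a_{j-1}\xi)_+ .
\]
Then $\Phi_j'''=\varphi'_{a_j}-\varphi'_{a_{j-1}}$ and $|\Phi_j|\le a_j$. Since $\E\xi=0$, the function $\Phi_j$ vanishes outside $[-a_j,a_j]$. It vanishes identically if $a_j=1$. Apply \eqref{e:ibp} three times to each term of the middle sum and once to the last term. This yields
\[
\partial_\theta\mathsf p_\theta=\sum_{j<J}\Pi r_j,\qquad r_j=r_j^{(1)}+r_j^{(2)}+r_j^{(3)},
\]
where
\[
r_j^{(1)}=8\pi_*\kappa^3\Phi_j\psi_j''',\qquad
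r_j^{(2)}=-\one\{j=J-1\}\,2\pi_*\kappa\,\varphi_{a_j}\psi_{j+1}',\qquad
r_j^{(3)}=-2(w+\kappa)\,\partial_vh_j .
\]

\paragraph{Step 5: Fisher information.} Write $N_j(r)=\iint_{h_j>0}r^2/h_j$. The functions $r_j^{(1)}$ and $r_j^{(2)}$ are supported in $\mathcal R_j$, where $h_j>0$. The function $r_j^{(3)}$ vanishes wherever the nonnegative function $h_j$ does. So Cauchy--Schwarz gives
\[
(\partial_\theta\mathsf p_\theta)^2\le\Big(\sum_j\Pi h_j\Big)\Big(\sum_j\Pi(r_j^2/h_j)\Big)\le\mathsf p_\theta\sum_j\Pi(r_j^2/h_j).
\]
Hence the Fisher information satisfies $I(\theta)\le3\sum_{j<J}\sum_{i=1}^3N_j(r_j^{(i)})$.

By \eqref{e:floor}, $h_j\ge\cc\pi_j/(a_jb_j^2)$ on $\mathcal R_j$, which has area $90a_jb_j^2$. So every $r$ supported in $\mathcal R_j$ satisfies
\begin{equation}\label{e:N}
N_j(r)\le\CC\|r\|_\infty^2\,a_j^2b_j^4/\pi_j .
\end{equation}
We now bound the three terms.

First, $|r_j^{(1)}|\le\CC|\kappa|^3a_jb_j^{-8}$, and $r_j^{(1)}=0$ unless $a_j=L(b_j/L)^{8/3}$. By \eqref{e:N},
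\[
\sum_jN_j(r_j^{(1)})\le\frac{\CC\kappa^6}{\delta}\sum_{j:\,a_j>1}a_j^5b_j^{-13}
\le\frac{\CC\kappa^6}{\delta L^8}\sum_{j<J}(b_j/L)^{1/3}\le\CC\kappa^6L^{q-8}.
\]

Second, $|r_{J-1}^{(2)}|\le\CC|\kappa|a_{J-1}^{-1}b_{J-1}^{-4}$. Since $b_{J-1}=L/2$ and $\pi_{J-1}\ge\delta$,
\[
N_{J-1}(r_{J-1}^{(2)})\le\CC\kappa^2L^{q-4}.
\]

Third, convexity of $(a,b)\mapsto a^2/b$ gives
\[
N_j(\partial_v\bar f_j)\le2\iint\frac{(\partial_v\bar f_j)^2}{\bar f_j}\le2\iint\frac{(\partial_vf_j)^2}{f_j}\le\CC\pi_jb_j^{-4}.
\]
By \eqref{e:sup} and \eqref{e:N}, $N_j(\theta\,\partial_ve_j)\le\CC\delta^2b_j^{-4}/\pi_j\le\CC\pi_jb_j^{-4}$ as well. On the support of $h_j$ we have $|w|\le2a_j$. Therefore
\[
\sum_jN_j(r_j^{(3)})\le\CC(1+\kappa^2)\sum_ja_j^2\pi_jb_j^{-4}\le\CC(1+\kappa^2)\,\delta\sum_jb_j^{-2}\le\CC(1+\kappa^2)L^{-q}.
\]

Since $q\ge2$, we have $L^{-q}\le L^{q-4}$. Also $|\kappa|\le1+|k|$. Altogether,
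\[
I(\theta)\le\CC L^{q-4}\left(1+k^2+k^6L^{-4}\right)\qquad\text{for }|\theta|\le\delta .
\]
Lemma \ref{l:info}(a) and $\delta\le L^{-q}$ give the stated bound on $\mathfrak h(k)$. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Lemma \ref{l:pair}}

\paragraph{Membership.} The matrix $A$ in \eqref{e:hard} is triangular with eigenvalues $\lambda$ and $0$, so it is stable. The norms of $A$ and $B$ are bounded by an absolute constant, and the eigenvalues of $Q_T$ lie in $[1/3,3]$. This gives Assumption \ref{a:par}. Assumption \ref{a:mom} follows from the regularity of $Y$ and from $\E|\omega_t^s|^q=1$. In the centred case, $x_0$ and $\omega_0$ are symmetric, and their covariances are bounded below by an absolute constant.

For $t<T$, let $\mathcal A_t$ be the event that $\omega^y_{t-1}$ comes from the core and, in the general case, that $\omega_0^s=\dots=\omega^s_{t-1}=0$. For $t=0$ it is the whole space. Its probability is at least $1/4$. We claim that
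\begin{equation}\label{e:exc}
\E[x_tx_t^\top\mid\mathcal A_t]\succeq\cc I\qquad\text{for every }\|\bK\|\le\rho .
\end{equation}
Conditioning on $\mathcal A_t$ keeps $\omega_{t-1}$ independent of the past. In the centred case, the conditional covariance of $\omega_{t-1}$, or of $x_0$ if $t=0$, is already at least $\cc I$. In the general case, $s_t=\lambda^{t+1-T}\in[1,2]$ on $\mathcal A_t$. The other coordinates have conditional covariance at least $\cc I$ and a conditional mean $\bar x$ with $\|\bar x\|\le\CC$. For a unit vector $v=(v_1,v')$,
\[
\E[(v^\top x_t)^2\mid\mathcal A_t]\ge(v_1s_t+v'^\top\bar x)^2+\cc\|v'\|^2,
\]
which is bounded below by a positive constant. This proves \eqref{e:exc}, and hence the bound on $\E[x_{T-1}x_{T-1}^\top]$.

Under the zero policy, $x_t$ is bounded on $\mathcal A_t$, and all the constants above depend only on $d$. Assumption \ref{a:exc} follows from \eqref{e:sb}.

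\paragraph{Separation.} Given $x_{T-1}$, the optimal last action minimizes
\[
\|u\|^2+u_1^2+\|s_{T-1}\mu-\sigma u_1\be\|^2 .
\]
Since $\mu_1=\delta$, the minimizer has $u_1=\sigma\delta s_{T-1}/3$ and all other coordinates zero. Thus $K_{T-1}^\star$ has the single nonzero entry $-\sigma\delta/3$.

\paragraph{Information.} Fix $\|\bK\|\le\rho$ and condition on all the randomness of the episode except $\omega^y_{T-1}$. The conditioning variables have the same law in both systems. By \eqref{e:term}, the cost is a function of these variables, the same for both signs, plus
\[
\|s_{T-1}\mu+\omega^y_{T-1}-\sigma z_T\be\|^2 .
\]
The variable $z_T$ is a linear function of the conditioning variables with bounded coefficients, so $\E z_T^2\le\CC$.

In the general case, $s_{T-1}=1$ outside an event of probability at most $T\pi_s=L^{-q-2}$. When $s_{T-1}=1$, the displayed term has the conditional law of $\|Y-\sigma z_T\be\|^2$. Convexity and Lemma \ref{l:Y1} give
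\[
\Hel\le L^{-q-2}+\E\,\mathfrak h(z_T)\le\CC L^{-q-2}.
\]

In the centred case, $s_{T-1}=\pm1$ and $\omega^y_{T-1}$ is symmetric. So the displayed term has the conditional law of $\|Y-\sigma k\be\|^2$ with $k=s_{T-1}z_T$. The initial state and all noise vectors are bounded by $\CC L$. Hence $|k|\le\CC L$ and $\E k^6\le\CC L^4\E k^2\le\CC L^4$. Convexity and Lemma \ref{l:Y2} give $\Hel\le\E\,\mathfrak h(k)\le\CC L^{-q-4}$. In both cases the exponent is $-\gamma/\beta$. \qed

\subsection{Proofs of Theorem \ref{t:low} and Corollary \ref{c:opt}}

Take the smallest $L=2^J\ge2$ for which the Hellinger bound of Lemma \ref{l:pair} is at most $h=\log(1/\alpha)/(16n)$. Since $n\ge\log(1/\alpha)$, we have $h\le1/16$ and $L\le\CC(n/\log(1/\alpha))^{\beta/\gamma}$. Therefore
\[
\delta\ge\cc L^{-\gamma}\ge\cc\,(\log(1/\alpha)/n)^\beta .
\]
By Lemma \ref{l:info}(b) and $\alpha\le1/8$, every event $\mathcal A$ satisfies
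\begin{equation}\label{e:test}
\PP_+(\mathcal A)+\PP_-(\mathcal A^c)\ge\tfrac12\alpha^{1/4}>2\alpha .
\end{equation}
Let $\mathcal A$ be the event that $\widehat K_{T-1}$ is at distance at least $\delta/3$ from the optimal last gain of system $+1$. On $\mathcal A^c$ it is at distance at least $\delta/3$ from that of system $-1$. This proves Theorem \ref{t:low}.

For Corollary \ref{c:opt}(a), Theorem \ref{t:up} and Markov's inequality show that each run is within $r$ of $\bK^\star$ with probability at least $3/4$. Hoeffding's inequality gives $\PP(\bK^\star\notin\mathcal S)\le e^{-\mathcal B/8}\le\alpha$. The diameter is at most $\CC(\mathcal B/n)^\beta$, also when $n<\mathcal B$. Conversely, a set of diameter less than $2\delta/3$ cannot contain both optimal policies. Let $\mathcal A$ be the event that it misses the optimal policy of system $+1$. Then \eqref{e:test} shows that its coverage is below $1-\alpha$ on one of the two systems.

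For (b), identity \eqref{e:excess} gives $C(\bK)-C(\bK^\star)\le\CC\|\bK-\bK^\star\|^2$ for $\|\bK\|\le\rho$, so the upper bound follows from Theorem \ref{t:up}. On the hard pair, \eqref{e:excess} and Lemma \ref{l:pair} give $C(\bK)-C(\bK^\star)\ge\cc\|K_{T-1}-K_{T-1}^\star\|^2$. The lower bound follows from the first paragraph with $\alpha=1/8$. \qed

\subsection{Proof of Theorem \ref{t:fixed}}

Let $\beta=(q-1)/(q+2)$. Choose $n_1<n_2<\cdots$ with $\varepsilon_{n_i}\le4^{-i-1}$, and put
\[
L_i=n_i^{1/(q+2)},\qquad\pi_i=4^{-i-1}L_i^{-q}.
\]
For a sequence of signs $\sigma=(\sigma_i)_{i\ge1}$, let the scalar $Y$ equal $\sigma_iL_i(2+\xi)$ with probability $\pi_i$, and a random sign with the remaining probability. Take
\[
x_0=1,\qquad A=\E Y,\qquad B=Q_0=Q_1=R_0=1,\qquad\omega_0=Y-\E Y .
\]
Then $|A|\le1/6$ and $\E|Y|^q\le8$, so the system belongs to $\cM_q$. Its cost and optimal gain are
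\[
c(K)=1+K^2+(Y-K)^2,\qquad K^\star=A/2=\sum_i\sigma_i\pi_iL_i .
\]
Changing $\sigma_i$ moves $K^\star$ by $2\pi_iL_i$, and $\pi_iL_i=4^{-i-1}n_i^{-\beta}\ge\varepsilon_{n_i}n_i^{-\beta}$. It changes only one component of the law of $Y$. By \eqref{e:shift} and convexity, for $|K|\le i$ the two laws of the cost have
\[
\Hel\le\CC\pi_ii^2/L_i^2\le\CC i^24^{-i}/n_i .
\]

Let $\E_\sigma$ denote the average over independent random signs $\sigma_i$. Consider the modified procedure whose gains are projected onto $[-i,i]$. By Lemma \ref{l:info}(b), for large $i$, its error after $n_i$ episodes is at least $\pi_iL_i$ with $\sigma$-averaged probability at least $1/2-\CC i2^{-i}$. It agrees with the original procedure unless the latter uses a gain outside $[-i,i]$. Hence the original procedure satisfies
\[
\E_\sigma\PP_\sigma\left(|\widehat K_{n_i}-K^\star|\ge\varepsilon_{n_i}n_i^{-\beta}\right)\ge\frac12-\CC i2^{-i}-\E_\sigma\PP_\sigma\Big(\sup_j|K^{(j)}|>i\Big).
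\]
The last term tends to zero by dominated convergence. By the reverse Fatou lemma, the upper limit of the probability on the left has $\sigma$-average at least $1/2$. It is therefore at least $1/2$ for some $\sigma$. For the final assertion, take $\varepsilon_n=1/\log(n+1)$ and note that $\beta<1/2$ when $q<4$. \qed

\end{document}
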